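# ON THE P-PROPERTY AND WEIGHTED CENTERS FOR SEMIDEFINITE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We extend the theory of $P$-matrices and $P_*$-matrices to the semidefinite cone, with the eigenvalues of a matrix product in place of componentwise products. Let $M$ be a linear map on the symmetric matrices of order $n$. We prove that its complementarity problem has a unique solution for every right-hand side, depending Lipschitz continuously on that right-hand side, if and only if $A\,M(A)$ has a real or complex eigenvalue outside $(-\infty,0]$ for every symmetric $A\neq0$. We also characterize uniqueness alone, and strong regularity of continuously differentiable nonlinear problems.

The same eigenvalues define classes $P_*(\kappa)$, which contain non-monotone problems on a single matrix block. Every map with the above property lies in one of them. Strictly feasible $P_*(\kappa)$ problems have weighted centers for all positive definite weights. From a point on the central path, $O((1+\kappa)\sqrt n\log(1/\epsilon))$ Newton steps reduce the gap by a factor $\epsilon$.

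**Key words.** semidefinite complementarity, P-property, strong regularity, symmetric primal-dual transformation, weighted center.

## 1. Introduction

Linear complementarity theory rests on the products $x_i(Mx)_i$. The problem has a unique solution for every right-hand side exactly when each $x\ne0$ makes one of these products positive. This happens exactly when all principal minors of $M$ are positive, and the solution is then Lipschitz continuous; see Samelson, Thrall and Wesler [23] and the book [7]. Robinson [22] showed that the same $P$-matrices govern the stability of nonlinear problems. Kojima, Megiddo, Noma and Yoshise [14] used the products to define the classes $P_*(\kappa)$, and so carried weighted centers and path-following beyond monotone problems.

The semidefinite theory is less complete. Monotone problems were treated by Kojima, Shindoh and Hara [15]. Gowda and Song [11] defined a $P$-property by testing only those $A$ that commute with $M(A)$. It does not imply uniqueness, for which they need a further condition on pairs of solutions. Gowda and Sznajder [12] studied scale-invariant variants, and Yang and Yuan [26] characterized uniqueness for the second order cone, which covers matrices of order two. Uniqueness in turn does not imply Lipschitz continuity, as shown by Balaji et al. [2]. Exact criteria for stability exist in terms of generalized derivatives [16, 20], and by combining [9] with [19].

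Algorithms for non-monotone problems have been based on sufficient conditions. These include uniform nonsingularity [6] and the Cartesian $P$ and $P_*(\kappa)$ properties [4, 17]. On a single matrix block, the Cartesian properties reduce to strong monotonicity and monotonicity.

Sturm and Zhang [24] defined weighted centers for semidefinite programming by prescribing the eigenvalues of $XZ$, where $X$ and $Z$ are positive definite. In this paper we apply their idea to *differences* of such pairs. The factors are then indefinite, and the eigenvalues can be complex. These eigenvalues turn out to be the right replacement for the products $x_i(Mx)_i$.

Our main result, Theorem 4.2, says that solutions are unique and Lipschitz continuous for all right-hand sides exactly when no nonzero feasible direction has all these eigenvalues in $(-\infty,0]$. It also shows that a Lipschitz constant $\ell$ places the problem in a class $P_*(\ell^2/4)$. On the classes $P_*(\kappa)$, the existence theorem and the Newton method of [24] remain valid. Stability alone therefore yields an iteration bound that is polynomial in $n$, $\ell$ and $\log(1/\epsilon)$. To our knowledge, both the eigenvalue criterion and this consequence are new.

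The problem and the new classes are introduced in Section 2. Section 3 studies the eigenvalues of a product of two symmetric matrices. Uniqueness and stability are characterized in Section 4. Section 5 treats weighted centers and path-following, and Section 6 compares the results with the classical theory.

**Notation.**

We fix a block diagonal structure of total order $n$. The symmetric, invertible and orthogonal matrices with this structure form the sets $\mathcal S$, $\mathcal G$ and $\mathcal O$. One block gives the usual semidefinite cone, and $n$ blocks give the nonnegative orthant.

We write $A\bullet B=\operatorname{tr}A^TB$. For a matrix, $\|\cdot\|_F$ is the Frobenius norm. For a pair, $\|(A,B)\|^2=\|A\|_F^2+\|B\|_F^2$. The positive and negative parts of $U\in\mathcal S$ are $U_+,U_-\succeq0$, so that $U=U_+-U_-$. Both depend Lipschitz continuously on $U$.

We use Schur's inequalities for a real square matrix $H$ with eigenvalues $s_i$:

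$$\sum_i|s_i|^2\le\|H\|_F^2,\qquad \sum_i(\operatorname{Re}s_i)^2\le\|\tfrac12(H+H^T)\|_F^2. \tag{1}$$

The first is an equality if $H$ is normal.

## 2. The semidefinite complementarity problem and transformations

### 2.1. Problem statement

The set of complementary pairs is

$$\Gamma:=\{(X,Z)\in\mathcal S\times\mathcal S\mid X\succeq0,\ Z\succeq0,\ X\bullet Z=0\}=\{(U_+,U_-)\mid U\in\mathcal S\}.$$

Let $\mathcal M$ be a linear subspace of $\mathcal S\times\mathcal S$. Throughout the paper we assume that $\dim\mathcal M=\dim\mathcal S$. For $C\in\mathcal S\times\mathcal S$, we consider the problem

$$\mathrm{CP}(C):\qquad\text{find }(X,Z)\in(C+\mathcal M)\cap\Gamma .$$

A pair in $C+\mathcal M$ is *feasible* if both matrices are positive semidefinite, and *strictly feasible* if both are positive definite. Its *gap* is $X\bullet Z$.

The standard form $Z=M(X)+Q$ arises when $\mathcal M$ is the graph of a linear map $M$. We then attribute the properties of $\mathcal M$ to $M$. The subspace $\mathcal M$ is *monotone* if $A\bullet B\ge0$ for all $(A,B)\in\mathcal M$. Semidefinite programming is the monotone case $\mathcal M=\mathcal A\times\mathcal A^\perp$.

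### 2.2. Primal-dual transformations

For $L\in\mathcal G$, let

$$(A,B)^L:=(L^{-1}AL^{-T},\,L^TBL),\qquad \mathcal M(L):=\{Y^L\mid Y\in\mathcal M\}.$$

This transformation preserves $\Gamma$, the number $A\bullet B$ and the eigenvalues of $AB$.

If $X,Z\succ0$, then $(X,Z)^L=(V,V)$ for some $L\in\mathcal G$ and $V\succ0$; see [24, Section 2]. In each block, the eigenvalues of $V$ are the singular values of $X^{1/2}Z^{1/2}$. Replacing $L$ by $LU$ with $U\in\mathcal O$ replaces $V$ by $U^TVU$.

Let $W\in\mathcal S$ be positive definite. Following [24], a feasible pair is a *$W$-center* if $(X,Z)^L=(W,W)$ for some $L\in\mathcal G$. The $\sqrt\mu I$-centers form the central path.

### 2.3. Definition of the spectral classes

For $A,B\in\mathcal S$, let $\lambda_1,\dots,\lambda_n\in\mathbb C$ be the eigenvalues of $AB$, and put

$$\psi(A,B):=\frac12\sum_{i=1}^n\big(|\lambda_i|+\operatorname{Re}\lambda_i\big)=\sum_{i=1}^n\big(\operatorname{Re}\sqrt{\lambda_i}\big)^2 .$$

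This function is continuous, and $\psi(A,B)\ge\max(0,A\bullet B)$. It vanishes exactly when all $\lambda_i$ lie in $(-\infty,0]$.

**Definition 2.1.** *The subspace $\mathcal M$ has the* spectral $P$-property *if $\psi(A,B)>0$ for all nonzero $(A,B)\in\mathcal M$. It belongs to $P_*(\kappa)$, where $\kappa\ge0$, if*

$$A\bullet B+4\kappa\,\psi(A,B)\ge0\quad\text{for all }(A,B)\in\mathcal M .$$

For diagonal matrices, $\psi=\sum_i\max(0,a_ib_i)$. On the orthant we therefore recover the definitions in [14]. The Cartesian classes use $\sum_j\max(0,A_j\bullet B_j)$, summed over the blocks, in place of $\psi$. This sum is at most $\psi$, so our classes contain the Cartesian ones. The next two examples have a single block and show that the inclusion is strict.

**Example 2.1.** Let $M(A)=KAK^T$ with $K+K^T\succ0$. Write a given $A\ne0$ as $PA_1P^T$, with $A_1$ nonsingular and $P^TP=I$, and let $K_1=P^TKP$. The nonzero eigenvalues of $A\,M(A)$ are those of the nonsingular matrix $A_1K_1A_1K_1^T$.

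Suppose that this matrix has an eigenvalue $-t^2<0$, with real eigenvector $u$. Then $p=A_1K_1^Tu/t$ satisfies $A_1K_1p=-tu$, and hence

$$u^TK_1^Tu+p^TK_1p=t\,u^TA_1^{-1}p-t\,p^TA_1^{-1}u=0 .$$

This is impossible, so $M$ has the spectral $P$-property. If $K$ is a plane rotation by $\varphi\in(\pi/4,\pi/2)$, then $M$ rotates the traceless matrices by $2\varphi$ and is not monotone.

**Example 2.2.** Let $M(A)=A+A_{11}I$. If $A_{11}=0$, then $A\,M(A)=A^2$. Otherwise we may scale to $A_{11}=1$, and then $A^2+A$ has an eigenvalue of at least $2$. So $M$ has the spectral $P$-property. The matrix $A=\operatorname{Diag}(2,-1,\dots,-1)$ gives $A\bullet M(A)=9-n$, so $M$ is not monotone for $n\ge10$.

### 2.4. The V-space

In the V-space method of [24], a displacement $D_v\in\mathcal S$ is split according to the Newton equation

$$D_X+D_Z=D_v,\qquad (D_X,D_Z)\in\mathcal M(L). \tag{2}$$

Define

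$$\mathcal T_L:=\{(A,B)\mid L^{-1}AL^{-T}+L^TBL=0\}=\{(A,-DAD)\mid A\in\mathcal S\},\qquad D=(LL^T)^{-1}.$$

By a dimension count, (2) is uniquely solvable for all $D_v$ if and only if $\mathcal M\cap\mathcal T_L=\{0\}$.

## 3. The eigenvalues of a product

We shall compare the three cones

$$\mathcal T:=\bigcup_{L\in\mathcal G}\mathcal T_L,\qquad \mathcal D:=\Gamma-\Gamma,\qquad \mathcal N:=\{(A,B)\mid\psi(A,B)=0\}.$$

They describe, in this order, singular Newton equations, multiple solutions and failure of the spectral $P$-property. Our tool is the matrix

$$H(A,B):=\begin{bmatrix}0&A\\B&0\end{bmatrix},$$

whose eigenvalues are $\pm\sqrt{\lambda_i}$. The first lemma expresses $\psi$ in V-space terms. Its proof is the minimal vector argument of Kempf and Ness [13].

**Lemma 3.1.** *For all $A,B\in\mathcal S$,*

$$\inf_{L\in\mathcal G}\|L^{-1}AL^{-T}+L^TBL\|_F^2=4\psi(A,B).$$

**Proof:**
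For $(\bar A,\bar B)=(A,B)^L$ we have

$$\|\bar A+\bar B\|_F^2=\|H(\bar A,\bar B)\|_F^2+2\sum_i\operatorname{Re}\lambda_i .$$

So we must show that the infimum of $\|H(\bar A,\bar B)\|_F^2=\|(\bar A,\bar B)\|^2$ equals $2\sum_i|\lambda_i|$.

Let $(A_0,B_0)$ have least norm in the closure of $\{(A,B)^L\mid L\in\mathcal G\}$. By continuity, $A_0B_0$ has the eigenvalues $\lambda_i$. The closure is invariant under $\mathcal G$, so for each $S\in\mathcal S$,

$$0=\frac{d}{dt}\Big|_{t=0}\big\|(A_0,B_0)^{\exp(tS)}\big\|^2=4\,S\bullet(B_0^2-A_0^2).$$

Hence $A_0^2=B_0^2$, which means that $H(A_0,B_0)$ is normal. Now apply the equality case of (1). □

**Lemma 3.2.** *For all $A,B\in\mathcal S$ we have $\operatorname{dist}((A,B),\mathcal T)^2\le2\psi(A,B)$.*

**Proof:**
Fix $L$. Let $T$ be the operator $S\mapsto LSL^T$ on $\mathcal S$, and let $R(A,B)=T^{-1}A+T^*B$. The kernel of $R$ is $\mathcal T_L$, and

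$$RR^*=(T^*T)^{-1}+T^*T\succeq2\,\mathrm{Id}.$$

Therefore $\operatorname{dist}((A,B),\mathcal T_L)^2\le\frac12\|R(A,B)\|_F^2$. Take the infimum over $L$ and use Lemma 3.1. □

Next we bound $\psi$ on a difference of two semidefinite pairs.

**Lemma 3.3.** *If $X_1,X_2,Z_1,Z_2\succeq0$, then*

$$\psi(X_1-X_2,\,Z_1-Z_2)\le X_1\bullet Z_1+X_2\bullet Z_2 .$$

**Proof:**
By continuity we may assume that $\hat X=X_1+X_2$ and $\hat Z=Z_1+Z_2$ are positive definite. With $A=X_1-X_2$ and $B=Z_1-Z_2$, we have

$$\hat ZA+B\hat X=2(Z_1X_1-Z_2X_2).$$

Let $J=\operatorname{Diag}(\hat Z^{1/2},\hat X^{1/2})$. By this identity, the symmetric part of $JH(A,B)J^{-1}$ has zero diagonal blocks and upper right block

$$K=\hat Z^{-1/2}(Z_1X_1-Z_2X_2)\hat X^{-1/2}.$$

The second inequality in (1) gives $2\psi(A,B)\le2\|K\|_F^2$. Now factor

$$K=\begin{bmatrix}\hat Z^{-1/2}Z_1^{1/2}&\hat Z^{-1/2}Z_2^{1/2}\end{bmatrix}
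\begin{bmatrix}Z_1^{1/2}X_1^{1/2}&0\\0&-Z_2^{1/2}X_2^{1/2}\end{bmatrix}
\begin{bmatrix}X_1^{1/2}\hat X^{-1/2}\\X_2^{1/2}\hat X^{-1/2}\end{bmatrix}.$$

The first factor has orthonormal rows, and the last has orthonormal columns. The squared Frobenius norm of the middle factor is $X_1\bullet Z_1+X_2\bullet Z_2$. □

The cone $\mathcal D$ has an exact description.

**Lemma 3.4.** *A pair $(A,B)$ lies in $\mathcal D$ if and only if, for some $L\in\mathcal G$,*

$$(A,B)^L=(\operatorname{Diag}a,\operatorname{Diag}b)\quad\text{with } a_ib_i\le0\text{ for all }i. \tag{3}$$

**Proof:**
If $a_ib_i\le0$ for all $i$, then $(a,b)$ is the difference of the complementary pairs $(a_+,b_+)$ and $(a_-,b_-)$. Since $\Gamma$ is invariant, (3) implies $(A,B)\in\mathcal D$.

For the converse it suffices to treat one block. Let $(A,B)=(X_1,Z_1)-(X_2,Z_2)$ with both pairs in $\Gamma$, so that $\operatorname{range}X_i\subseteq\ker Z_i$. Put $E_0=\ker Z_1\cap\ker Z_2$. Let $P_i$ be the orthogonal projector onto $\{u\mid X_i^{1/2}u\in E_0\}$. As in Anderson [1], split $X_i=X_i'+X_i''$ with

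$$X_i'=X_i^{1/2}(I-P_i)X_i^{1/2},\qquad X_i''=X_i^{1/2}P_iX_i^{1/2}.$$

The range of $X_i''$ lies in $E_0$, and the range of $X_i'$ meets $E_0$ only in $0$. We can therefore choose $E_i\supseteq\operatorname{range}X_i'$ with $\ker Z_i=E_0\oplus E_i$, for $i=1,2$.

The quadratic form $B$ is negative definite on $E_1$ and positive definite on $E_2$, and these two spaces are $B$-orthogonal. So $B$ is nondegenerate on $E_1\oplus E_2$. The $B$-orthogonal complement of this space contains $E_0$, since $BE_0=0$. Write it as $E_0\oplus E_3$.

Let the columns of $L$ be a basis adapted to $E_1\oplus E_2\oplus E_0\oplus E_3$. Then

$$L^{-1}AL^{-T}=\operatorname{Diag}(A_1,A_2,A_0,0),\qquad L^TBL=\operatorname{Diag}(B_1,B_2,0,B_3),$$

where $A_1\succeq0$, $B_1\prec0$, $A_2\preceq0$ and $B_2\succ0$. We may choose the bases so that $B_1=-I$ and $B_2=I$. An orthogonal transformation in each of the four blocks then gives (3). □

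**Corollary 3.1.** *We have $\mathcal T\subseteq\mathcal D\subseteq\mathcal N$, and $\mathcal N$ is the closure of $\mathcal T$.*

**Proof:**
The first inclusion follows from $(S,-S)=(S_+,S_-)-(S_-,S_+)$ and the invariance of $\Gamma$. The second follows from Lemma 3.3. The cone $\mathcal N$ is closed, and $\mathcal T$ is dense in it by Lemma 3.2. □

## 4. Uniqueness and stability

We begin with uniqueness.

**Theorem 4.1.** *The problem $\mathrm{CP}(C)$ has exactly one solution for every $C$ if and only if no nonzero $(A,B)\in\mathcal M$ can be brought into the form (3).*

**Proof:**
Let $\pi$ be the orthogonal projection onto $\mathcal M^\perp$, and let $\Phi(U)=\pi(U_+,U_-)$. The solutions of $\mathrm{CP}(C)$ correspond to those of $\Phi(U)=\pi C$. The map $\Phi$ is injective if and only if $\mathcal M\cap\mathcal D=\{0\}$. By Lemma 3.4, this is the stated condition.

Suppose that $\Phi$ is injective. It is a continuous map between spaces of equal dimension, so its image contains a neighborhood of $0$ by invariance of domain. It is also positively homogeneous, and hence onto. □

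For a linear map, the condition says that the commutative $P$-property of [11] holds after every primal-dual transformation. In the terminology of [12], the super $P$-property is thus equivalent to global unique solvability.

We now come to the main result.

**Theorem 4.2.** *The following statements are equivalent.*

1. *For every nonzero $(A,B)\in\mathcal M$, the matrix $AB$ has an eigenvalue outside $(-\infty,0]$.*
2. *The problem $\mathrm{CP}(C)$ has exactly one solution for every $C$, and this solution is a Lipschitz function of $C$, with some constant $\ell$.*
3. *There is an $\ell$ such that, for all $L\in\mathcal G$ and $Y\in\mathcal T_L$,*
$$\|Y\|\le\ell\,\operatorname{dist}(Y,\mathcal M). \tag{4}$$

*The least constants in 2 and 3 coincide. If the statements hold, then $\mathcal M\in P_*(\ell^2/4)$.*

**Proof:**
By Corollary 3.1 and continuity, if (4) holds on one of the cones $\mathcal T$, $\mathcal D$, $\mathcal N$, then it holds on all three with the same $\ell$. Since $\mathcal N$ is a closed cone, compactness shows that (4) holds on $\mathcal N$ for some $\ell$ if and only if $\mathcal N\cap\mathcal M=\{0\}$. Thus 1 and 3 are equivalent.

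Suppose that (4) holds on $\mathcal D$. Then $\mathcal M\cap\mathcal D=\{0\}$, so solutions exist and are unique by Theorem 4.1. If $Y$ is the difference of the solutions for $C$ and $C'$, then $\operatorname{dist}(Y,\mathcal M)\le\|C-C'\|$. This gives 2 with the same $\ell$.

Conversely, assume 2, and let $Y=Y_1-Y_2$ with $Y_i\in\Gamma$. Since $Y_i$ solves $\mathrm{CP}(\pi Y_i)$, we get $\|Y\|\le\ell\|\pi Y\|$. This is (4).

Finally, (4) says that the smallest angle between $\mathcal T_L$ and $\mathcal M$ has sine at least $1/\ell$. This statement is symmetric in the two subspaces. For $(A,B)\in\mathcal M$, Lemma 3.2 therefore gives

$$-2A\bullet B\le\|(A,B)\|^2\le\ell^2\operatorname{dist}((A,B),\mathcal T)^2\le2\ell^2\psi(A,B).\qquad\square$$

There is also a counterpart of the principal minor test. For $D\in\mathcal S$, let $\Omega_D$ be the operator $A\mapsto DAD$ on $\mathcal S$.

**Corollary 4.1.** *A linear map $M$ on $\mathcal S$ has the spectral $P$-property if and only if*

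$$\inf_{D\succ0}\ \frac{\det(M+\Omega_D)}{\det(\mathrm{Id}+\Omega_D)}>0. \tag{5}$$

*In particular, $M$ has this property if and only if its adjoint has it.*

**Proof:**
For $Y=(A,-\Omega_DA)$ with $D\succ0$, we have $\|Y\|\le\|(\mathrm{Id}+\Omega_D)A\|_F\le\sqrt2\|Y\|$. The distance from $Y$ to the graph of $M$ equals $\|(M+\Omega_D)A\|_F$ up to factors that depend only on $M$. So statement 3 of Theorem 4.2 says that the operators

$$N_D=(M+\Omega_D)(\mathrm{Id}+\Omega_D)^{-1}$$

have uniformly bounded inverses. The $N_D$ are themselves uniformly bounded, so this is equivalent to $\inf|\det N_D|>0$. In that case $\det N_D$ has constant sign. The sign is positive because $N_{tI}\to\mathrm{Id}$ as $t\to\infty$. □

On the orthant, the ratio in (5) is a convex combination of the principal minors of $M$ (the empty minor being $1$), and each minor is a limit of such ratios.

Consider next a continuously differentiable map $F:\mathcal S\to\mathcal S$, and a pair $(\bar X,\bar Z)\in\Gamma$ with $\bar Z=F(\bar X)$. This solution is *strongly regular* if, for $Q$ near $0$, the problem

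$$Z=F(X)+Q,\qquad(X,Z)\in\Gamma$$

has exactly one solution near $(\bar X,\bar Z)$, and this solution is Lipschitz in $Q$.

After an orthogonal transformation, $\bar X-\bar Z=\operatorname{Diag}u$. Let $\mathcal S_2$ consist of the matrices in $\mathcal S$ supported on the positions $(i,j)$ with $u_i=u_j=0$, and let $\mathcal S_1$ be its orthogonal complement. Let $M_{11},M_{12},M_{21},M_{22}$ be the corresponding blocks of $F'(\bar X)$. On $\mathcal S_1$, let $\Theta$ multiply the entry $(i,j)$ by

$$\frac{\max(u_i,0)+\max(u_j,0)}{|u_i|+|u_j|}.$$

We obtain the semidefinite form of Robinson's criterion [22]. The reduction to a homogeneous problem is due to Pang, Sun and Sun [20]; we include a short argument for it.

**Corollary 4.2.** *The solution $(\bar X,\bar Z)$ is strongly regular if and only if $K=M_{11}\Theta+\mathrm{Id}-\Theta$ is nonsingular on $\mathcal S_1$, and*

$$\tilde M=M_{22}-M_{21}\Theta K^{-1}M_{12}$$

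*has the spectral $P$-property on $\mathcal S_2$.*

**Proof:**
Strong regularity means that $\Psi(U)=F(U_+)+U-U_+$ has a single-valued Lipschitz local inverse at $\operatorname{Diag}u$.

Group the indices according to $\operatorname{sign}u_i\in\{1,0,-1\}$. For $S=S_1+S_2\in\mathcal S_1\oplus\mathcal S_2$, let $S^\circ$ be the part of $S$ within the groups, and $S^p$ the part within the positive group. Let $J$ be the skew symmetric matrix with $J_{ij}=S_{ij}/(u_j-u_i)$ for $i,j$ in different groups, and zeros elsewhere. The map

$$U(S)=e^J(\operatorname{Diag}u+S^\circ)e^{-J}$$

has derivative $\mathrm{Id}$ at $0$, so it is a local diffeomorphism. For small $S$,

$$U(S)_+=e^J\big(\bar X+S^p+(S_2)_+\big)e^{-J}.$$

This is a smooth function of $S_1$ and $(S_2)_+$, with linear part $\Theta S_1+(S_2)_+$. Hence $\Psi(U(S))$ differs from

$$\Psi'(S)=\big(KS_1+M_{12}(S_2)_+,\ \ M_{21}\Theta S_1+M_{22}(S_2)_+-(S_2)_-\big)$$

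by a map that vanishes at $0$ and whose Lipschitz constant on $\|S\|_F\le r$ tends to $0$ with $r$. Such a perturbation does not affect the existence of a single-valued Lipschitz local inverse [10, Section 1E]. Since $\Psi'$ is positively homogeneous, strong regularity holds if and only if $\Psi'$ is a bijection with a Lipschitz inverse.

If $KS_1=0$ with $S_1\ne0$, then $\Psi'(S_1,-tI-M_{21}\Theta S_1)=\Psi'(0,-tI)$ for large $t$, so $\Psi'$ is not injective. If $K$ is nonsingular, eliminating $S_1$ leaves the map $S_2\mapsto\tilde M(S_2)_+-(S_2)_-$. By Theorem 4.2, this is a bijection with a Lipschitz inverse exactly when $\tilde M$ has the spectral $P$-property. □

## 5. Weighted centers

From now on, $\chi:=\sqrt{1+4\kappa}$. The analysis in [24] relies on the identity $\|D_X-D_Z\|_F=\|D_v\|_F$. The class $P_*(\kappa)$ is precisely the one in which the left side is at most $\chi$ times the right side. For the orthant, compare [14, 18].

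**Lemma 5.1.** *We have $\mathcal M\in P_*(\kappa)$ if and only if*

$$\|D_X-D_Z\|_F\le\chi\|D_X+D_Z\|_F\quad\text{for all }L\in\mathcal G\text{ and }(D_X,D_Z)\in\mathcal M(L). \tag{6}$$

*In that case, (2) is always uniquely solvable.*

**Proof:**
The inequality in (6) is equivalent to $D_X\bullet D_Z+\kappa\|D_X+D_Z\|_F^2\ge0$. Substitute $(D_X,D_Z)=(A,B)^L$ and take the infimum over $L$, using Lemma 3.1. For the last claim, note that (6) and $D_X+D_Z=0$ force $D_X=D_Z=0$. □

**Lemma 5.2.** *If $\mathcal M\in P_*(\kappa)$, then any two feasible pairs of $\mathrm{CP}(C)$ satisfy*

$$X_1\bullet Z_2+X_2\bullet Z_1\le\chi^2\,(X_1\bullet Z_1+X_2\bullet Z_2).$$

*In particular, the solution set is convex.*

**Proof:**
Apply Definition 2.1 to the difference of the two pairs, and bound $\psi$ by Lemma 3.3. For two solutions we get $X_1\bullet Z_2=X_2\bullet Z_1=0$, so their convex combinations are solutions. □

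We can now extend Theorem 4.1 of [24] and describe all $W$-centers. Let $\mathcal O_W$ be the group of matrices in $\mathcal O$ that commute with $W$, so that $\mathcal O/\mathcal O_W$ is a flag manifold. For semidefinite programming, flags also underlie the weighted centers of Chua [5].

**Theorem 5.1.** *Suppose that either*

*(a) $\mathcal M\in P_*(\kappa)$ and $\mathrm{CP}(C)$ is strictly feasible, or*

*(b) $\mathcal M$ satisfies the condition of Theorem 4.1 and $C$ is arbitrary.*

*Then for every positive definite $W\in\mathcal S$, the set of $W$-centers is homeomorphic to $\mathcal O/\mathcal O_W$. In particular, it is nonempty, and it is a single point if $W=\sqrt\mu I$.*

**Proof:**
We need three facts: a strictly feasible pair exists, (2) is always uniquely solvable, and feasible pairs with bounded gap form a bounded set. In case (a), they follow from the hypothesis and Lemmas 5.1 and 5.2.

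In case (b), the solution $(X,Z)$ of $\mathrm{CP}(-I,-I)$ gives a positive definite pair $(X+I,Z+I)\in\mathcal M$. Adding a large multiple of it to $C$ proves the first fact. The second follows from $\mathcal T\subseteq\mathcal D$. If the third failed, a limit of normalized feasible pairs would be a nonzero solution of $\mathrm{CP}(0)$.

Now let

$$\Lambda(W)=\{L\in\mathcal G\mid(LWL^T,L^{-T}WL^{-1})\in C+\mathcal M\}.$$

Take a segment $W(t)$, $0\le t\le1$, of positive definite matrices. Given $t$ and $L$, solve (2) with $D_v=\dot W$, and let $S\in\mathcal S$ solve $SW(t)+W(t)S=D_X-D_Z$. Then $\dot L=LS$ is a smooth differential equation on $\mathcal G$. Along its solutions, $X=LW(t)L^T$ and $Z=L^{-T}W(t)L^{-1}$ satisfy

$$(\dot X,\dot Z)^L=2(D_X,D_Z)\in\mathcal M(L).$$

A solution that starts in $\Lambda(W(0))$ therefore stays in $\Lambda(W(t))$. The gap $\|W(t)\|_F^2$ is bounded, hence so are $X$ and $Z$, and hence so are $L$ and $L^{-1}$. Thus the solution exists on $[0,1]$. The same holds in reverse time, so the flow is a homeomorphism from $\Lambda(W(0))$ onto $\Lambda(W(1))$. Some $\Lambda(W)$ is nonempty by strict feasibility, so all of them are.

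Suppose that $(X_1,X_1^{-1})$ and $(X_2,X_2^{-1})$ are $I$-centers. Choose $L$ with $(X_1,X_2^{-1})^L=(V,V)$. The two centers become $(V,V^{-1})$ and $(V^{-1},V)$, so their difference lies in $\mathcal M\cap\mathcal T_L=\{0\}$. Hence $\Lambda(I)=X_1^{1/2}\mathcal O$.

On the segment from $I$ to $W$, the flow commutes with right multiplication by $\mathcal O_W$. So $\Lambda(W)/\mathcal O_W$ is homeomorphic to $\mathcal O/\mathcal O_W$.

Finally, two elements $L$ and $LU$ of $\Lambda(W)$ give the same center exactly when $UWU^T=W=U^TWU$. These equations imply $(UU^T)W(UU^T)=W$, and hence $UU^T=I$. They therefore say that $U\in\mathcal O_W$. The map from the compact space $\Lambda(W)/\mathcal O_W$ to the set of $W$-centers is thus a continuous bijection, and so a homeomorphism. □

To follow these centers we need a bound on the error of a Newton step. The next lemma plays the role of Lemma 3.5 in [24].

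**Lemma 5.3.** *Let $W,E\in\mathcal S$ with $\omega=\lambda_{\min}(W)>0$ and $\|E\|_F\le\omega/2$. Then there is a $G\in\mathcal G$ such that*

$$(W+E,W-E)^G=(V,V),\qquad\|V-W\|_F\le\|E\|_F^2/\omega .$$

**Proof:**
Put $X=W+E$ and $Z=W-E$. By Section 2.2, we can choose $G$ such that, in each block, $V$ and $W$ have the same eigenvectors, with their eigenvalues $v_j$ and $w_j$ in the same order.

Bhatia and Kittaneh [3] proved that $2\sigma_j(R^TS)\le\sigma_j(RR^T+SS^T)$ for the ordered singular values of square matrices. Applied in each block to $R=X^{1/2}$ and $S=Z^{1/2}$, this gives $v_j\le w_j$. With $\Delta=X^{1/2}-Z^{1/2}$, it follows that

$$\|W-V\|_F\le\operatorname{tr}W-\operatorname{tr}V\le\operatorname{tr}W-\operatorname{tr}X^{1/2}Z^{1/2}=\tfrac12\|\Delta\|_F^2 .$$

Moreover, $X^{1/2}\Delta+\Delta Z^{1/2}=2E$, and both square roots are at least $\sqrt{\omega/2}\,I$. Hence $\|\Delta\|_F^2\le2\|E\|_F^2/\omega$. □

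**Algorithm 1 (Target following).**
*Input: a step size $\tau\in(0,1)$, a positive definite pair $(X_0,Z_0)$, and $L_0\in\mathcal G$ with $(X_0,Z_0)^{L_0}=(V_0,V_0)$.*

**Step 0** Let $k=0$. For all $j\ge0$, define

$$t_j=(1-\tau)^j,\qquad W_j=t_jV_0,\qquad C_j=t_j^2(X_0,Z_0)+(1-t_j^2)C .$$

**Step 1** Solve the following linear system for $X_{k+1},Z_{k+1},E\in\mathcal S$:

$$(X_{k+1},Z_{k+1})\in C_{k+1}+\mathcal M,\qquad(X_{k+1},Z_{k+1})^{L_k}=(W_{k+1}+E,\,W_{k+1}-E).$$

**Step 2** Compute $G$ and $V_{k+1}$ as in Lemma 5.3, and put $L_{k+1}=L_kG$.

**Step 3** Increase $k$ by one and go to Step 1.

**Theorem 5.2.** *Let $\mathcal M\in P_*(\kappa)$, and suppose that either*

*(a) $(X_0,Z_0)$ is strictly feasible and $\tau=\lambda_{\min}(V_0)/(8\chi^2\|V_0\|_F)$, or*

*(b) $\mathrm{CP}(C)$ has a solution with $X^*+Z^*\preceq\rho I$, and $X_0=Z_0=\rho I$, $L_0=I$, $\tau=1/(72\chi^4n)$.*

*Then Algorithm 1 is well defined, its iterates are positive definite, and*

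$$X_k\bullet Z_k\le2t_k^2\,X_0\bullet Z_0,\qquad \operatorname{dist}((X_k,Z_k),C+\mathcal M)=t_k^2\operatorname{dist}((X_0,Z_0),C+\mathcal M).$$

**Proof:**
The system in Step 1 is uniquely solvable by Lemma 5.1. The formula for the distance follows from the definition of $C_k$. Let $\omega_k=\lambda_{\min}(W_k)$. We prove by induction that

$$\|V_k-W_k\|_F\le\frac{\omega_k}{4\chi^2}. \tag{7}$$

This holds for $k=0$. It implies $V_k\succeq\frac34\omega_kI$ and $X_k\bullet Z_k=\|V_k\|_F^2\le2\|W_k\|_F^2$, which give the remaining claims.

Assume (7) for some $k$. We first show that $C_{k+1}+\mathcal M$ contains a point that $L_k$ transforms into $(V_k-S_1,V_k-S_2)$, where $\sigma=\|S_1\|_F+\|S_2\|_F$ satisfies

$$\tau\|W_k\|_F+\sigma\le\frac{\omega_k}{8\chi^2}. \tag{8}$$

In case (a), the affine space does not change, and we take $S_1=S_2=0$.

In case (b), write $t=t_k$, so that $\omega_k=t\rho$. The pair $t^2(\rho I,\rho I)+(1-t^2)(X^*,Z^*)$ is feasible for $\mathrm{CP}(C_k)$, and its gap is at most $t^2\rho^2n$. Lemma 5.2, applied to this pair and $(X_k,Z_k)$, gives $\operatorname{tr}(X_k+Z_k)\le3\chi^2\rho n$. Since $V_k\succeq\frac34t\rho I$, it follows that

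$$\|L_k\|_F^2+\|L_k^{-1}\|_F^2\le4\chi^2n/t .$$

Subtracting $(t_k^2-t_{k+1}^2)(\rho I-X^*,\rho I-Z^*)$ from $(X_k,Z_k)$ gives a point of $C_{k+1}+\mathcal M$. For this point,

$$\sigma\le2\tau t^2\rho\,\big(\|L_k\|_F^2+\|L_k^{-1}\|_F^2\big)\le8\tau\chi^2n\,\omega_k .$$

As $\|W_k\|_F=\sqrt n\,\omega_k$, the choice of $\tau$ gives (8).

In both cases $\tau\le1/4$, so (7) and (8) yield

$$\|W_{k+1}-V_k\|_F+\sigma\le\frac{3\omega_k}{8\chi^2}\le\frac{\omega_{k+1}}{2\chi^2}.$$

The pairs $(W_{k+1}+E,W_{k+1}-E)$ and $(V_k-S_1,V_k-S_2)$ differ by an element of $\mathcal M(L_k)$. By (6),

$$\|2E+S_1-S_2\|_F\le\chi\,\|2(W_{k+1}-V_k)+S_1+S_2\|_F .$$

Hence $\|E\|_F\le\chi(\|W_{k+1}-V_k\|_F+\sigma)\le\omega_{k+1}/(2\chi)$. Lemma 5.3 now gives (7) for $k+1$. □

**Corollary 5.1.** *Let $0<\epsilon\le1/2$, and suppose that the constants named below are known. Algorithm 1 reduces the gap and the infeasibility by a factor $\epsilon$ within*

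- *$O((1+\kappa)\sqrt n\log(1/\epsilon))$ iterations, if $\mathcal M\in P_*(\kappa)$ and the starting point is on the central path;*
- *$O((1+\kappa)^2n\log(1/\epsilon))$ iterations, if $\mathcal M\in P_*(\kappa)$, some solution has $X^*+Z^*\preceq\rho I$, and the starting point is $(\rho I,\rho I)$;*
- *$O(\ell^4n\log(1/\epsilon))$ iterations for every $C\neq0$, if statement 2 of Theorem 4.2 holds and the starting point is $(\rho I,\rho I)$ with $\rho=\ell\|C\|$.*

**Proof:**
The first two bounds follow from Theorem 5.2. For the third, Theorem 4.2 allows $\kappa=\ell^2/4$, and $\ell\ge1$ by (4). The solution for $C=0$ is zero, so $\|X^*+Z^*\|_F=\|(X^*,Z^*)\|\le\ell\|C\|$. □

## 6. Discussion

We have replaced the componentwise products of complementarity theory by the eigenvalues of $AB$. With this change, the sign test and the minor test for $P$-matrices, Robinson's criterion, and the centers and algorithms for $P_*(\kappa)$ problems all extend to the semidefinite cone.

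The first two bounds in Corollary 5.1 have the same order as the classical ones for the orthant [14, 21]. They count iterations in exact arithmetic, and $\kappa$ need not be polynomial in the size of the data. For the orthant, Ma, Végh and Vladu [18] recently obtained a bound that is essentially proportional to $\sqrt{1+\kappa}$. We do not know whether it extends to matrix blocks.

For Example 2.1, Theorem 4.2 shows that the solution is Lipschitz whenever $K+K^T\succ0$. This complements [2], where Lipschitz continuity is shown to imply uniqueness for such maps. Here $\kappa$ can even be bounded independently of $n$.

**Example 6.1.** Let $M(A)=KAK^T$ with $K+K^T\succ0$. Let the numerical range of $K$ lie in the sector $|\arg z|\le\varphi<\pi/2$. Then $\mathcal M(L)$ is the graph of the same kind of map, with $\bar K=L^TKL$, and the numerical range of $\bar K$ lies in the same sector. The operator $D_X+D_Z\mapsto D_X-D_Z$ is a restriction of $f(\bar K\otimes I,I\otimes\bar K)$, where

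$$f(y,z)=\frac{1-yz}{1+yz}.$$

For $y,z$ in the sector, $|f(y,z)|\le\max(1,\tan\varphi)$. Crouzeix and Palencia [8] proved that $\|g(\bar K)\|\le(1+\sqrt2)\sup\|g\|$ for matrix-valued rational functions $g$ without poles in the numerical range, the supremum being taken over that range. Applying this in each variable shows that (6) holds with $\chi=6\max(1,\tan\varphi)$.

The theory differs from the classical one because $\mathcal D$ is in general not closed. On the orthant $\mathcal D=\mathcal N$, whereas for matrix blocks $\mathcal N$ also contains pairs whose product is not diagonalizable. This explains why uniqueness does not imply Lipschitz continuity.

It also prevents an extension of Väliaho's theorem [25]. By that theorem, a matrix lies in some $P_*(\kappa)$ if it and its transpose have convex solution sets for all right-hand sides.

**Example 6.2.** Let $M(A)=KAK^T$, with

$$K=\begin{bmatrix}1&1\\-1&0\end{bmatrix},\qquad A=\begin{bmatrix}a&b\\b&c\end{bmatrix}.$$

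The matrix $A\,M(A)$ has trace $a^2+2\det A$ and determinant $(\det A)^2$. Its eigenvalues can therefore both lie in $(-\infty,0]$ only if $a=0$, and then

$$A\,M(A)=b^2\begin{bmatrix}-1&0\\2&-1\end{bmatrix}.$$

This matrix is diagonalizable only for $b=0$. By Lemma 3.4, the difference of two solutions thus satisfies $A\bullet M(A)=0$, so all solution sets are convex. The same holds for the adjoint of $M$, which is obtained from $M$ by the transformation $L=\operatorname{Diag}(1,-1)$. However, $a=0$ and $b=1$ give $\psi=0$ and $A\bullet M(A)=-2$. So $M$ lies in no class $P_*(\kappa)$.
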